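# Why Consensus Ranking Trees Converge: Transitivity, Splitting Rules and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The COAST algorithm of Clémençon and Irurozki approximates a distribution on the symmetric group $\mathfrak S_n$ by a sparse mixture of Dirac masses, splitting the group recursively with pairwise comparisons. We establish approximation guarantees for it that hold for **every** ranking distribution. With its greedy splitting rule, $K$ cells give Kendall–Wasserstein distortion $O(n^2K^{-c/n})$, which is worst-case optimal up to the absolute constant $c$. The cheaper rule that selects the most balanced pair, whose quasi-optimality was left open, may need $n!/2^{n+3}$ cells to reach even constant accuracy. Randomizing this rule repairs it: drawing a pair with probability proportional to its variance attains the optimal rate $n^2K^{-1/n}$ up to a logarithmic factor. These results rest on a structural property of random rankings. If no comparison reduces the variability by more than $g$, then two items lying $r$ places apart in the Copeland ranking are inverted with probability $O(g/r)$.

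## 1. Introduction

Preference data often take the form of rankings of $n$ items. A population of rankings is classically summarized by one consensus, such as a Kemeny median (Kemeny, 1959; Korba et al., 2017), which says little when the population is heterogeneous. Clémençon & Irurozki (2026) therefore introduced *consensus ranking distributions* (CRDs), which place an atom at a local median in each cell of a partition of $\mathfrak S_n$. Their COAST algorithm grows the partition as a tree of comparisons, in the manner of CART (Breiman et al., 1984). Their statistical bounds concern an exact minimizer of the empirical criterion over a class of partitions, and leave open how well the tree actually grown approximates the distribution.

General arguments do not answer this question. On $m$ independent fair bits, the best split removes a fraction $1/m$ of the variance. With $m=\binom n2$ comparisons, this suggests that the tree might have to be grown completely. For CART, geometric convergence is usually obtained by *assuming* that every cell admits a good split (Chi et al., 2022; Mazumder & Wang, 2023).

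In this article we show that transitivity makes such an assumption unnecessary for rankings, and we determine the resulting rates. The table gives the number of cells needed, in the worst case over all distributions, to reach distortion $O(\varepsilon n^2)$, for $\varepsilon$ between $1/n$ and a small constant.

| Method | Number of cells | Statement |
|---|---|---|
| Any mixture of Dirac masses | at least $(c/\varepsilon)^n$ | Proposition 1 (known) |
| COAST, greedy rule | at most $(1/\varepsilon)^{Cn}$ | Theorem 3 |
| COAST, most balanced pair | at least $n!/2^{n+3}$ ($n$ even) | Proposition 4 |
| COAST, pair drawn in proportion to its variance | at most $(85\log^2(1/\varepsilon)/\varepsilon)^n$ on average | Theorem 4 |

The randomized rule also adapts to the covering numbers of the individual distribution.

Section 2 fixes notation and reviews related work. Section 3 establishes the structural properties of ranking distributions. Section 4 derives the convergence rates and their statistical counterpart, and section 5 concludes. The longer proofs are in the Appendix.

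## 2. Background and Preliminaries

Throughout, $n\ge2$, logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$. The letters $C,c$ denote positive absolute constants that may change from line to line. A ranking $\sigma\in\mathfrak S_n$ maps each item to its rank. The Kendall distance $d$ counts discordant pairs, and $W$ is the Wasserstein metric with cost $d$.

### 2.1. Consensus Ranking Distributions and COAST

Let $\Sigma$ have law $Q$, and write $i\prec j$ for $\Sigma(i)<\Sigma(j)$. For $i\neq j$, set
$$X_{ij}=\mathbb I\{i\prec j\},\qquad p_{ij}=\mathbb EX_{ij},\qquad v_{ij}=p_{ij}p_{ji},\qquad u_{ij}=\min\{p_{ij},p_{ji}\}\le 2v_{ij}.$$
The letters $e,f$ denote unordered pairs, each with a fixed orientation. With $\Sigma'$ an independent copy of $\Sigma$, the two measures of variability are
$$V_Q=\min_\sigma\mathbb E\,d(\Sigma,\sigma),\qquad V'_Q=\tfrac12\mathbb E\,d(\Sigma,\Sigma')=\sum_ev_e.$$
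They satisfy $V'_Q\le V_Q\le2V'_Q$ and $V'_Q\le n^2/8$. A minimizer $\sigma$ is a Kemeny median.

Let $\mathcal P$ be a partition of $\mathfrak S_n$ into cells of positive $P$-mass. Let $P_{\mathcal C}$ be the conditional law on the cell $\mathcal C$, with Kemeny median $\sigma^*_{\mathcal C}$. The associated CRD is $P_{\mathcal P}=\sum_{\mathcal C}P(\mathcal C)\delta_{\sigma^*_{\mathcal C}}$. By Proposition 1 of Clémençon & Irurozki (2026),
$$W(P,P_{\mathcal P})\le\mathcal E(\mathcal P):=\sum_{\mathcal C}P(\mathcal C)V_{P_{\mathcal C}}\le2\mathcal E'(\mathcal P):=2\sum_{\mathcal C}P(\mathcal C)V'_{P_{\mathcal C}}.\tag{1}$$
Neither $\mathcal E$ nor $\mathcal E'$ increases under refinement.

COAST splits a cell, with conditional law $Q$, according to the value of some $X_e$ with $v_e>0$. The *gain* of this split is the resulting average decrease of $V'_Q$. By the law of total variance, it equals
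$$G_Q(e)=\sum_f\operatorname{Var}\big(\mathbb E[X_f\mid X_e]\big)=\frac1{v_e}\sum_f\operatorname{Cov}(X_e,X_f)^2\le\binom n2v_e.\tag{2}$$
Set $G_Q(e)=0$ if $v_e=0$, and let $g_Q=\max_eG_Q(e)$. We study three rules, with ties broken arbitrarily.

- The **greedy** rule maximizes $G_Q(e)$. This is the main rule of COAST.
- The **most balanced** rule maximizes $v_e$. It is proposed in Remark 3 of Clémençon & Irurozki (2026), who ask when it is quasi-optimal.
- The **proportional** rule draws $e$ with probability $v_e/V'_Q$, using fresh randomness at each node. Like the previous rule, it needs only pairwise marginals.

### 2.2. Related Approaches

**Compression of permutations.** The best worst-case distortion with $K$ atoms is of order $n^2K^{-1/n}$, down to distortions of order $n$ (Wang et al., 2015). Purpose-built sorting algorithms reach distortion $\varepsilon n^2$ with $O(n\log(1/\varepsilon))$ comparisons (Giesen et al., 2009). These constructions ignore the distribution and say nothing about the rules above. Our benchmark is the standard volume bound.

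**Proposition 1** (Volume bound). *If $\Sigma$ is uniform and $S$ is a set of at most $K$ rankings, then*
$$\mathbb E\,d(\Sigma,S)\ge\rho(K):=n^2K^{-1/n}/30-n/2.$$
*In particular, every law with $K$ atoms is at $W$-distance at least $\rho(K)$ from the uniform law.*

*Proof.* Assume $r=2\rho(K)>0$. By the inversion-table encoding, a ball of radius $r$ contains at most $\binom{\lfloor r\rfloor+n}{n}\le(\mathrm e(r+n)/n)^n$ rankings. As $n!\ge(n/\mathrm e)^n$, any $K$ such balls have mass at most $(\mathrm e^2/15)^n\le1/2$. ∎

**Greedy trees and conditioning.** Nobel & Olshen (1996) study the termination of greedily grown vector quantizers. Variance and entropy potentials for repeated conditioning come from correlation rounding (Barak et al., 2011; Raghavendra & Tan, 2012). The proportional rule is the analogue for trees of randomly pivoted Cholesky (Chen et al., 2025). We borrow these ideas. What is new is the use of transitivity to bound the progress from below.

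**Explainable clustering.** The Kendall distance is an $\ell_1$ distance between comparison vectors, so comparison trees are threshold trees in the sense of Dasgupta et al. (2020). Given $K$ centers, one can build a tree with $K$ leaves whose cost is within a factor $(1+o(1))\log K$ of theirs (Gupta et al., 2023). This requires solving the clustering problem first, and the factor is at least of order $n$ in the regime of the table above.

## 3. Transitivity and the Gain of a Split

In this section, the law $Q$ is fixed and omitted from subscripts.

### 3.1. Separation of Items

A comparison has a large gain when its outcome is uncertain and the same other items tend to lie between the two items compared.

**Definition 1** (Separation). With the convention $X_{kk}=1/2$, set
$$b_{ij}(k)=\mathbb E|X_{ik}-X_{jk}|,\qquad s_{ij}=\sum_{k=1}^nb_{ij}(k)^2.$$

For distinct $i,j,k$, the number $b_{ij}(k)$ is the probability that $k$ lies between $i$ and $j$. Hence, for $i\ne j$,
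$$s_{ij}=\tfrac12+\mathbb E\,\#\{k:\ k\text{ lies between }i\text{ and }j\text{ in both }\Sigma\text{ and }\Sigma'\}.\tag{3}$$
By Minkowski's inequality, $\sqrt{s_{ij}}$ satisfies the triangle inequality.

**Lemma 1.** *For $e=\{i,j\}$,*
$$v_{ij}\le G(e),\qquad v_{ij}s_{ij}\le2G(e),\qquad p_{ji}\sum_kQ(i\prec k\prec j)^2\le2G(e).$$

*Proof.* All three left-hand sides vanish if $v_{ij}=0$, so assume $v_{ij}>0$. For $k\notin e$, we have $X_{ik}-X_{jk}=\mathbb I\{i\prec k\prec j\}-\mathbb I\{j\prec k\prec i\}$. By transitivity, the first event forces $X_{ij}=1$ and the second forces $X_{ij}=0$. Therefore
$$\beta_k:=\operatorname{Cov}(X_{ij},X_{ik}-X_{jk})=p_{ji}\,Q(i\prec k\prec j)+p_{ij}\,Q(j\prec k\prec i).$$
Keep in (2) only the pairs $f$ that meet $e$, and use $x^2+y^2\ge(x-y)^2/2$. This gives
$$G(e)\ge v_{ij}+\frac1{2v_{ij}}\sum_{k\notin e}\beta_k^2.$$
It remains to note that $\beta_k\ge v_{ij}b_{ij}(k)$ and $\beta_k^2/v_{ij}\ge p_{ji}\,Q(i\prec k\prec j)^2$. ∎

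The next lemma shows that a large set of items cannot have small mutual separations, whatever the law.

**Lemma 2.** *For every item $i$ and every $R>0$, at most $120R$ items $j\ne i$ satisfy $s_{ij}\le R$.*

*Proof.* Let $A$ consist of these items together with $i$, and let $m=\#A$. The case $m=1$ is trivial. If $2\le m\le4$, the claim holds because (3) forces $R\ge1/2$.

Suppose $m\ge5$. Any sequence of five distinct numbers has a monotone subsequence of length three (Erdős & Szekeres, 1935). So any five items contain a triple that has the same middle item in $\Sigma$ and in $\Sigma'$. By double counting, at least one tenth of the triples of $A$ have this property. By (3), the average separation of a pair in $A$ is therefore at least
$$\frac12+\frac{\binom m3}{10\binom m2}=\frac12+\frac{m-2}{30}\ge\frac m{30}.$$
By the triangle inequality, every such separation is at most $4R$. ∎

### 3.2. Sufficient Decrease and Localization

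Let $\Gamma$ be the covariance matrix of the comparisons $(X_e)$. By (2), the expected gain of the proportional rule is
$$\bar G=\sum_e\frac{v_e}{V'}G(e)=\frac{\operatorname{tr}\Gamma^2}{\operatorname{tr}\Gamma}\le g.$$

**Theorem 1** (Sufficient decrease). *Every law on $\mathfrak S_n$ with $V'>0$ satisfies*
$$g\ \ge\ \bar G\ \ge\ \frac{V'}{480\,n\,\log\min\{\mathrm en,\ n^2/V'\}}.$$
*Conversely, for every even $n\ge4$, some law satisfies $0<g\le24V'/(n\log(n/2))$.*

Thus $\Gamma$ has $\binom n2$ rows, but its effective rank $(\operatorname{tr}\Gamma)^2/\operatorname{tr}\Gamma^2$ is always $O(n\log n)$, and this order is attained.

*Proof.* Let $\Lambda$ be the logarithm in the bound, and set $R=V'/(30n)$. By Lemma 2, at most $60nR$ pairs have $s_e\le R$. They contribute at most $15nR=V'/2$ to $V'$.

Lemma 2 also shows that the $r$-th smallest separation from a given item is at least $r/120$. Put $a=120R=4V'/n\le n$. Then
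$$\sum_{e:\,s_e>R}\frac1{s_e}\le60n\sum_{r=1}^{n-1}\min\Big\{\frac1a,\frac1r\Big\}\le60n\log\min\{\mathrm en,\ \mathrm en/a\}\le60n\Lambda.$$
By Cauchy–Schwarz and Lemma 1,
$$(V'/2)^2\le60n\Lambda\sum_ev_e^2s_e\le120\,n\Lambda\,V'\bar G.$$
The example for the converse is in Appendix A.1. ∎

A small gain also controls each pair separately. Orient every pair by majority, writing $i\to j$ if $p_{ij}>1/2$ and orienting ties arbitrarily. A *Copeland ranking* lists the items by decreasing out-degree.

**Theorem 2** (Localization). *Let $Q$ be any law on $\mathfrak S_n$ and set $\gamma=24000\,g_Q$.*

*(i) For each item $i$, the $r$-th largest of the numbers $u_{ij}$, $j\neq i$, is at most $\gamma/r$.*

*(ii) If a Copeland ranking puts $i$ exactly $r$ places ahead of $j$, then $p_{ji}\le\gamma/r$.*

The proof is in Appendix A.2. No stochastic transitivity is assumed. Summing (ii) over all pairs shows that a Copeland ranking $\sigma$ satisfies
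$$V_Q\le\mathbb E\,d(\Sigma,\sigma)\le Cnt\log(\mathrm en/t)\qquad\text{whenever }g_Q\le t\le n.\tag{4}$$

## 4. Convergence Rates of Partitioning Trees

Grow the tree to depth $D$ with the greedy or the proportional rule, splitting every cell of positive variability. Let $E_D$ be the expected value of $\mathcal E'$ for the resulting partition.

**Corollary 1** (Rate in depth). *For every $P$,*
$$E_D\le\min\Big\{V'_P\,\mathrm e^{-D/(480n\log(\mathrm en))},\ \ n^2\,\mathrm e^{-\sqrt{D/(240n)}}\Big\}.$$

*Proof.* The first bound follows directly from Theorem 1. For the second, set $y_D=\log(n^2/E_D)$ as long as $E_D>0$. The function $x\mapsto x/\log(n^2/x)$ is convex on $[0,n^2)$. So Theorem 1 and Jensen's inequality give $E_{D+1}\le E_D\,(1-1/(480ny_D))$. Hence $y_{D+1}\ge y_D+1/(480ny_D)$, and $y_{D+1}^2\ge y_D^2+1/(240n)$. ∎

For a mixture with few components, a standard rank argument gives a rate that does not involve $n$. The proof is in Appendix A.4.

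**Proposition 2** (Few modes). *Let $P=\sum_{z=1}^Kw_zP_z$ be a mixture, and set $\bar V=\sum_zw_zV'_{P_z}$. For $0<\eta\le1$,*
$$E_D\le(1+\eta)\bar V+V'_P\,\mathrm e^{-\eta D/(2K)}.$$
*Conversely, let $K\ge2$ be a power of two and $m\ge1$. There is such a mixture on $2(K-1)+4m$ items, with $\bar V=m/2$, for which every pruning of the greedy tree with at most $2^{m-1}$ leaves has $\mathcal E'\ge(K-1)/8$.*

### 4.1. The Greedy Rule

Corollary 1 reaches distortion $\varepsilon n^2$ with $\log K=O(n\log^2(1/\varepsilon))$, which is one logarithm too many. The loss cannot be removed from Theorem 1, because of rare long-range inversions. However, a comparison that detects a rare event has little entropy. We therefore measure progress per unit of entropy, using a potential that discounts long-range inversions. It is constructed in Appendix A.3.

**Proposition 3** (Potential). *There is a nonnegative functional $\Psi$ on the laws on $\mathfrak S_n$ with the following properties.*

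*(a) $\Psi(Q)\le Cn\sqrt{\min\{g_Q,\ V_Q/n\}}$.*

*(b) If a comparison $e$ splits $Q$ into conditional laws $Q_0,Q_1$ with probabilities $p_0,p_1>0$, then*
$$\Psi(Q)-p_0\Psi(Q_0)-p_1\Psi(Q_1)\ \ge\ c\,h(p_1)\,G_Q(e)/\sqrt{g_Q}.$$

**Theorem 3** (Rate of greedy COAST). *There is an absolute constant $c_0\in(0,1/4]$ such that the following holds for every $P$, with $\lambda=c_0/n$.*

*(i) Let $1\le t\le n$, and let $\mathcal P_t$ be obtained by greedily splitting every cell whose best gain exceeds $t$. Then every cell satisfies (4), and*
$$\sum_{\mathcal C\in\mathcal P_t}P(\mathcal C)^{1-\lambda}\le\Big(1+C\sqrt{V_P/(nt)}\Big)^{1/2}.$$

*(ii) Let $K\ge1$ be an integer, and let $\mathcal P$ be obtained by greedily splitting every cell of positive variability and of mass at least $n^2/K$. Then $\#\mathcal P\le K$ and*
$$W(P,P_{\mathcal P})\le\mathcal E(\mathcal P)\le Cn^2K^{-3c_0/(4n)}.$$

By Proposition 1, the exponent in (ii) is optimal up to a constant factor, even among mixtures that do not come from trees. Part (i) adapts to the dispersion of $P$: by Jensen's inequality, the cell masses have Shannon entropy $O(n\log(2+V_P/(nt)))$.

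*Proof.* (i) The first claim follows from the stopping rule. For the second, set $F(\mathcal C)=\Psi(P_{\mathcal C})+n\sqrt t$.

Consider an internal node $\mathcal C$. Its best gain is some $g>t$, and its children $\mathcal C_0,\mathcal C_1$ have conditional probabilities $p_0,p_1$. By (a), $F(\mathcal C)\le Cn\sqrt g$. By (b), the greedy split lowers $F$ on average by at least $c\,h(p_1)\sqrt g$. So, if $c_0$ is small enough,
$$p_0F(\mathcal C_0)+p_1F(\mathcal C_1)\le\big(1-4\lambda h(p_1)\big)F(\mathcal C).$$
By (2), $p_b\ge g/n^2\ge n^{-2}$ for $b=0,1$, so $2\lambda\log(1/p_b)\le1$. Since $\mathrm e^x\le1+2x$ on $[0,1]$,
$$p_0^{1-2\lambda}+p_1^{1-2\lambda}\le1+4\lambda h(p_1).$$
By Cauchy–Schwarz, these two inequalities imply
$$\sum_bp_b^{1-\lambda}\sqrt{F(\mathcal C_b)}\le\sqrt{F(\mathcal C)}.$$
Thus $\sum_{\mathcal C}P(\mathcal C)^{1-\lambda}\sqrt{F(\mathcal C)}$, summed over the current leaves, never increases as the tree grows. We have $F\ge n\sqrt t$ everywhere, while (a) gives $F\le n\sqrt t+C\sqrt{nV_P}$ at the root. The bound follows.

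(ii) Put $\theta=n^2/K$. Each level of the tree has at most $1/\theta$ internal nodes. No pair is used twice on a branch, so at most $\binom n2$ levels have any. There are therefore fewer than $K/2$ internal nodes, and at most $K$ leaves.

Let $\varepsilon=K^{-\lambda}$. If $\varepsilon<1/n$, then $K>n^{4n}$. The leaves of positive variability then have total mass at most $n!\,\theta\le K^{-1/2}$, which proves the bound.

Otherwise take $t=\varepsilon n$, and grow $\mathcal P_t$ with the same tie-breaking as $\mathcal P$. Let $\mathcal P'$ be obtained by stopping as soon as either stopping rule applies. Then $\mathcal P$ refines $\mathcal P'$. A cell of $\mathcal P'$ either belongs to $\mathcal P_t$, or has mass below $\theta$ and is a union of cells of $\mathcal P_t$. By (i), the cells of the second kind have total mass at most
$$\theta^\lambda\sum_{\mathcal C\in\mathcal P_t}P(\mathcal C)^{1-\lambda}\le n^{2\lambda}\varepsilon\cdot C\varepsilon^{-1/4}\le C\varepsilon^{3/4}.$$
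Applying (4) to the other cells gives
$$\mathcal E(\mathcal P)\le\mathcal E(\mathcal P')\le Cn^2\big(\varepsilon\log(\mathrm e/\varepsilon)+\varepsilon^{3/4}\big)\le Cn^2\varepsilon^{3/4}.\qquad∎$$

### 4.2. Balanced Splits

The most balanced rule ignores separation. As a result, it can fail on a population made of two groups.

**Proposition 4** (Failure of the most balanced rule). *For every even $n$, there is a law $P$ such that every pruning $\mathcal P$ of the most balanced tree with at most $n!/2^{n+3}$ leaves satisfies $W(P,P_{\mathcal P})\ge n^2/32$.*

*Proof.* Divide the items into two blocks of size $m=n/2$, and order each block uniformly and independently. Independently of this, put the whole first block ahead of the second with probability $3/4$, and behind it otherwise.

Consider a cell defined by comparisons within blocks. Every cross-block pair has $u_e=1/4$, and each block is a uniform linear extension of a partial order. Kahn & Saks (1984) proved that the uniform linear extension of a finite partial order that is not total has a pair with $u_e\ge3/11>1/4$. So the rule selects a cross-block pair only when both blocks are fully sorted, that is, in cells of mass $(m!)^{-2}\le2^n/n!$.

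The leaves of $\mathcal P$ that involve a cross-block comparison therefore have total mass at most $1/8$. In any other leaf, every Kemeny median puts the first block ahead: doing so optimizes all cross-block pairs and is compatible with any orders within the blocks. Hence, under any coupling of $P$ and $P_{\mathcal P}$, all $n^2/4$ cross-block pairs are discordant with probability at least $1/4-1/8$. ∎

Replacing the maximization by a random draw removes the need for any condition on $P$.

> **Proportional COAST**
>
> (Input) A law $P$ and an accuracy $\varepsilon\in(0,1/8]$.
>
> 1. (Initialization) Set $\Lambda=\log(1/\varepsilon)$, $D=\lceil240\,n\Lambda^2\rceil$ and $\mathcal P=\{\mathfrak S_n\}$.
> 2. (Iterations) While some cell $\mathcal C$ has depth less than $D$ and $V'_{P_{\mathcal C}}>\varepsilon n^2$, split it with the proportional rule.
>
> (Output) The partition $\mathcal P$ and its CRD $P_{\mathcal P}$.

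**Theorem 4** (Rate of proportional COAST). *The following holds for every $P$.*

*(i) The output satisfies*
$$\mathbb E\,\mathcal E(\mathcal P)\le4\varepsilon n^2\qquad\text{and}\qquad\mathbb E\,\#\mathcal P\le\big(85\Lambda^2/\varepsilon\big)^n.$$

*(ii) Suppose that $\varepsilon\ge n^{-2}$, and that $K$ Kendall balls of radius $\varepsilon n^2/\Lambda^3$ together have $P$-mass at least $1-\varepsilon$. Then the tree has a pruning $\mathcal P'$ with at most $C^nK$ leaves and $\mathbb E\,\mathcal E(\mathcal P')\le6\varepsilon n^2$.*

For the uniform law and $\varepsilon\ge1/n$, Proposition 1 shows that distortion $4\varepsilon n^2$ requires at least $(135\varepsilon)^{-n}$ atoms. The power of $\varepsilon$ in (i) is thus exactly optimal. In (ii), the algorithm knows neither $K$ nor the balls.

*Proof.* (i) Leaves of depth less than $D$ contribute at most $\varepsilon n^2$ to $\mathcal E'$. Leaves of depth $D$ are also leaves of the tree grown without the threshold. By Corollary 1, they contribute at most $\varepsilon n^2$ on average. The distortion bound follows from (1).

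To count the leaves, cut the ranks into at most $m$ intervals of length at most $\lceil n/m\rceil$. Group together the rankings that send each item to the same interval. This gives at most $m^n$ classes. Within a class, all but at most $n^2/(2m)$ comparisons are constant.

Fix a class, and an internal node that meets it. Both children meet the class only if the pair drawn is one of the nonconstant ones. As $v_e\le1/4$ and $V'>\varepsilon n^2$, this has probability at most $1/(8m\varepsilon)$. By induction on the depth, at most $(1+1/(8m\varepsilon))^D$ leaves meet the class on average. Hence
$$\mathbb E\,\#\mathcal P\le m^n\mathrm e^{D/(8m\varepsilon)}.$$
The choice $m=\lceil D/(8n\varepsilon)\rceil\le31\Lambda^2/\varepsilon$ gives the stated bound.

(ii) We count as in the volume bound for searching with lies (Berlekamp, 1964). Put $q=\Lambda^{-3}\le1/8$. Call a leaf *good* if the center of some ball disagrees with at most $qD$ of the comparisons that define it. Given the tree, a good leaf is determined by this center and by the depths at which the disagreements occur. So there are at most $K\mathrm e^{Dh(q)}\le C^nK$ good leaves. Keep only the splits on the paths to them. As $D\le C^n$, the resulting pruning $\mathcal P'$ has at most $C^nK$ leaves.

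Fix a ranking in one of the balls. Given the past, each pair drawn along its branch is discordant with the center with probability at most $q/4$. With $j=\lceil qD\rceil$, its leaf therefore fails to be good with probability at most
$$\binom Dj(q/4)^j\le(\mathrm e/4)^{qD}\le\mathrm e^{-80n/\Lambda}\le\varepsilon.$$
The last step uses $\Lambda\le2\log n$. So the good leaves miss at most $2\varepsilon$ of the mass on average, and $\mathbb E\,\mathcal E(\mathcal P')\le\mathbb E\,\mathcal E(\mathcal P)+2\varepsilon n^2$. ∎

### 4.3. Learning from Data: Statistical Guarantees

Theorem 3 makes no assumption on the law. It thus applies to the empirical law $\widehat P_N$ of $N$ independent observations from $P$. Run the algorithm of Theorem 3(ii) on $\widehat P_N$, with plug-in variabilities. In each cell, let $\widehat\sigma_{\mathcal C}$ be the observation with the smallest total distance to the other observations in that cell. Output
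$$\widehat P_{\mathcal P}=\sum_{\mathcal C}\widehat P_N(\mathcal C)\,\delta_{\widehat\sigma_{\mathcal C}}.$$
This takes time polynomial in $n$ and $N$.

**Corollary 2** (Estimation). *For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$W(P,\widehat P_{\mathcal P})\le Cn^2\left(K^{-c/n}+\sqrt{\frac{Kn\log n+\log(2/\delta)}N}\right).$$
*For $K=\lceil\sqrt N\rceil$, the expected error is at most $Cn^2N^{-c/n}$. Every estimator has expected error at least $\rho(2N)/4$ for some $P$.*

The proof is in Appendix A.5.

## 5. Conclusion and Perspectives

Transitivity alone guarantees that a dispersed ranking distribution has an informative comparison. As a consequence, greedy COAST converges for every distribution, with an exponent that is worst-case optimal up to a constant factor. The most balanced rule has no such guarantee, whereas its randomized version attains the exact exponent.

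Our constants are large and have not been optimized, so the results describe rates rather than practical tree sizes. We have not determined the best constant in the exponent for the greedy rule, nor how much of the logarithmic factor in Theorem 4 is necessary.

## A. Technical Proofs

### A.1. Sharpness of Theorem 1

Let $n=2m$ with $m\ge2$. Take $I$ uniform on $\{1,\dots,m\}$ and, independently, $R\in\{1,\dots,m\}$ with $\mathbb P\{R\ge r\}=1/r$. Starting from the identity, move item $I$ to just behind item $I+R$.

The only random comparisons are the pairs $(i,i+r)$ with $i,r\le m$. Such a pair is inverted with probability $1/(mr)\le1/2$, so its variance is at least $1/(2mr)$. Hence $V'\ge\frac12\log m$.

The inversion indicators of $(i,i+r)$ and $(i',i'+s)$ have covariance in $[0,\,1/(m\max\{r,s\})]$ if $i=i'$, and covariance $-1/(m^2rs)$ otherwise. For fixed $(i,r)$, the squared covariances therefore sum to at most
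$$\frac2{m^2r}+\frac2{m^3r^2}\le\frac3{m^2r}.$$
By (2), $g\le6/m\le24V'/(n\log m)$. ∎

### A.2. Proof of Theorem 2

If $g=0$, then $Q$ is a Dirac mass and the claims are trivial. Assume $g>0$.

(i) If $u_{ij}\ge x>0$, then $s_{ij}\le4g/x$ by Lemma 1. By Lemma 2,
$$\#\{j\ne i:\ u_{ij}\ge x\}\le480g/x.\tag{5}$$
This proves (i).

(ii) For any distinct $i,j$, let $\nu(i,j)=\#\{k:\ i\to k\to j\}$. By (5), at most $1920g$ of these items $k$ have $u_{ik}\ge1/4$. The others have $p_{ik}>3/4$ and $p_{kj}\ge1/2$, so that $Q(i\prec k\prec j)\ge1/4$. The third inequality of Lemma 1 then gives
$$p_{ji}\,\nu(i,j)\le1920g+32g=1952g.\tag{6}$$
Write $\deg$ for out-degree. Counting each third item separately shows that
$$\deg i-\deg j=\nu(i,j)-\nu(j,i)+\mathbb I\{i\to j\}-\mathbb I\{j\to i\}.\tag{7}$$

Now let $i$ be $r$ places ahead of $j$ in a Copeland ranking, and let $A$ be the set of the $r+1$ items from $i$ to $j$. Some $a\in A$ has a set $B$ of at least $r/2$ out-neighbors in $A$. Some $b\in B$ has at least $(\#B-1)/2$ in-neighbors in $B$. Then $a\to b$ and $\nu(a,b)+1\ge r/4$. Since $p_{ab}\ge1/2$, inequality (6) gives $\nu(b,a)\le3904g$. Using (7) twice,
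$$\nu(i,j)+\mathbb I\{i\to j\}\ \ge\ \deg i-\deg j\ \ge\ \deg a-\deg b\ \ge\ r/4-3904g.$$
Multiply by $p_{ji}\le1$. By Lemma 1, $p_{ji}\mathbb I\{i\to j\}\le u_{ij}\le2g$. Together with (6), this yields
$$p_{ji}\,r/4\le(1952+2+3904)\,g\le\gamma/4.\qquad∎$$

### A.3. Proof of Proposition 3

We first need a weak form of the refined Pinsker inequality of Ordentlich & Weinberger (2005). Correlations with a constant variable are set to zero.

**Lemma 3.** *If $X,Y$ are $\{0,1\}$-valued and $\mathbb EX=p\in(0,1)$, their mutual information is at least $\frac14h(p)\operatorname{Corr}(X,Y)^2$.*

*Proof.* By symmetry, assume $p\le1/2$. By Taylor's formula, the Kullback–Leibler divergence between Bernoulli laws is $\mathrm{KL}(x\|p)=(x-p)^2J$, where
$$J=\int_0^1\frac{(1-s)\,ds}{y_s(1-y_s)},\qquad y_s=p+s(x-p).$$
Since $y_s(1-y_s)\le\min\{1/4,\ p+s\}$, we have both $J\ge2$ and $J\ge\log(1/p)-1$. Hence
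$$h(p)\le p\log(\mathrm e/p)\le2pJ\le4p(1-p)J.$$
Take $x=\mathbb E[X\mid Y]$ and average. The mean divergence is the mutual information. As $Y$ is binary, $\mathbb E(x-p)^2=p(1-p)\operatorname{Corr}(X,Y)^2$. ∎

**Construction.** Fix a reference ranking $\sigma$, and relabel the items so that it is the identity. For $i<j$, put $\ell=j-i$ and define
$$A_{ij}=[i-\ell,\ j+\ell]\cap\{1,\dots,n\},\qquad\Delta_{ij}=\sum_{k\in A_{ij}}(X_{ki}-X_{kj}).$$
Thus $\Delta_{ij}$ is the rank of $i$ minus the rank of $j$, both computed within the window $A_{ij}$. It is an integer with $|\Delta_{ij}|\le3\ell$, and it is positive exactly when $j\prec i$.

Below, $L$ and $M$ range over $\{1,2,4,\dots\}$. Define the events $B_{ij}^M=\{M/4<\Delta_{ij}\le M\}$, and set
$$\Psi_\sigma(Q)=\sum_{i<j}\sum_M\frac{(j-i)^{1/6}}{M^{2/3}}\;h\big(Q(B_{ij}^M)\big),\qquad\Psi(Q)=\min_\sigma\Psi_\sigma(Q).$$
The sum is finite, because $B_{ij}^M$ is empty for $M\ge12\ell$. We shall use the elementary bound
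$$\sum_{r\le x}\min\{1,\gamma/r\}\le\sum_{r\le x}(\gamma/r)^{3/4}\le4\gamma^{3/4}x^{1/4}.\tag{8}$$

**Proof of (a).** Let $I_L$ be the expected number of inverted pairs $i<j$ with $j-i<2L$. We claim that, for any $\gamma\ge0$,
$$\text{if }\ I_L\le5n\gamma^{3/4}L^{1/4}\ \text{ for all }L,\qquad\text{then}\qquad\Psi_\sigma(Q)\le Cn\sqrt\gamma.\tag{9}$$
This implies (a). Indeed, for a Copeland ranking, the hypothesis holds with $\gamma=24000g_Q$, by Theorem 2(ii) and (8). For a Kemeny median, it holds with $\gamma=V_Q/n$, because $I_L\le\min\{n\gamma,\ 2nL\}$.

To prove (9), fix $L$ and consider the at most $nL$ pairs with $L\le j-i<2L$. As in the sortedness test of Ergün et al. (2000), we charge each inversion to an item that has many inversions nearby. Call $i$ *right-active* if it is inverted with at least $L/2$ items of $(i,i+2L)$. Call $j$ *left-active* if it is inverted with at least $L/2$ items of $(j-2L,j)$. The expected number of active items of each kind is at most $\min\{n,\ 2I_L/L\}$.

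If one of our pairs has $j\prec i$, then every $k\in(i,j)$ satisfies $k\prec i$ or $j\prec k$. So $i$ is right-active or $j$ is left-active.

Next, for a fixed $i$, at most $M$ items $j\in[i+L,i+2L)$ satisfy $0<\Delta_{ij}\le M$. To see this, let $j_0$ be the one that $\Sigma$ ranks first. The window $A_{ij_0}$ contains all of them, and all of them precede $i$. So their number is at most $\Delta_{ij_0}\le M$. The symmetric statement holds for a fixed $j$. Consequently,
$$\sum_{L\le j-i<2L}Q(B_{ij}^M)\le2M\min\{n,\ 2I_L/L\}\le20\,nM\theta_L,\qquad\theta_L:=\min\{1,(\gamma/L)^{3/4}\}.$$

Since $h(x)\le4x^{3/4}$, Hölder's inequality gives
$$\sum_{L\le j-i<2L}h\big(Q(B_{ij}^M)\big)\le4(nL)^{1/4}(20\,nM\theta_L)^{3/4}.$$
Only the values $M<24L$ contribute. The pairs at scale $L$ therefore add to $\Psi_\sigma(Q)$ at most
$$CnL^{1/6+1/4}\,\theta_L^{3/4}\sum_{M<24L}M^{1/12}\le CnL^{1/2}\min\{1,(\gamma/L)^{9/16}\}.$$
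As $9/16>1/2$, these terms decay geometrically on both sides of $L=\gamma$. Their sum is at most $Cn\sqrt\gamma$, which proves (9).

**Proof of (b).** Let $\sigma$ attain the minimum defining $\Psi(Q)$, and use $\Psi(Q_b)\le\Psi_\sigma(Q_b)$ for $b=0,1$. For any event $B$, the difference $h(Q(B))-\sum_bp_b\,h(Q_b(B))$ is the mutual information between $X_e$ and $\mathbb I_B$. By Lemma 3, the left-hand side of (b) is thus at least $h(p_1)S/4$, where
$$S=\sum_{i<j}\sum_M\frac{(j-i)^{1/6}}{M^{2/3}}\operatorname{Corr}\big(X_e,\mathbb I_{B_{ij}^M}\big)^2.$$
It remains to show that $G_Q(e)\le C\sqrt\gamma\,S$ with $\gamma=24000g_Q$. The argument is valid for an arbitrary reference ranking.

Fix $i<j$, drop these subscripts, and put $w=\gamma^{3/4}\ell^{1/4}$. Let $\Delta^*$ be the constant obtained by replacing each comparison in $\Delta$ by its most likely value. By Theorem 2(i) and (8),
$$\mathbb E|\Delta-\Delta^*|\le\sum_{k\in A\setminus\{i\}}u_{ki}+\sum_{k\in A\setminus\{j\}}u_{kj}\le8\gamma^{3/4}(3\ell)^{1/4}\le11w.$$

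The events $B^M$ with $M\in\{1,4,16,\dots\}$ partition $\{j\prec i\}$, and so do those with $M\in\{2,8,32,\dots\}$. The intervals $(3x/4,5x/4)$, for $x\in2^{\mathbb Z}$, are pairwise disjoint, so $\Delta^*$ lies in at most one of them. We can therefore choose one of the two families so that every endpoint $x$ of its intervals $(M/4,M]$ satisfies $|\Delta^*-x|\ge x/4$.

For $M$ in this family, $\mathbb I_{B^M}$ equals the constant $\mathbb I\{M/4<\Delta^*\le M\}$ unless $|\Delta-\Delta^*|\ge M/16$. By Markov's inequality,
$$\operatorname{Var}(\mathbb I_{B^M})\le\min\{1,\ 176w/M\}.$$
Write $r_M=\operatorname{Corr}(X_e,\mathbb I_{B^M})$, and expand $X_{ji}=\sum_M\mathbb I_{B^M}$ over the chosen family. By Cauchy–Schwarz,
$$\frac{\operatorname{Cov}(X_e,X_{ji})^2}{v_e}=\Big(\sum_Mr_M\sqrt{\operatorname{Var}(\mathbb I_{B^M})}\Big)^2\le\sum_M\Big(\frac wM\Big)^{2/3}r_M^2\ \cdot\ \sum_M\Big(\frac Mw\Big)^{2/3}\min\Big\{1,\frac{176w}M\Big\}.$$
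The last sum consists of two geometric series and is at most an absolute constant. Moreover, $w^{2/3}=\sqrt\gamma\,\ell^{1/6}$. Summing over $i<j$ and using (2) gives $G_Q(e)\le C\sqrt\gamma\,S$. ∎

### A.4. Proof of Proposition 2

Let $Z$ be the component label. In a given cell, write $\Gamma=\Gamma_1+\Gamma_2$. Here $\Gamma_1$ is the covariance of the conditional mean given $Z$, and $\Gamma_2$ is the mean conditional covariance. Both matrices are positive semidefinite, and $\Gamma_1$ has rank at most $K$. Hence
$$\bar G=\frac{\operatorname{tr}\Gamma^2}{\operatorname{tr}\Gamma}\ge\frac{(\operatorname{tr}\Gamma_1)^2}{K\operatorname{tr}\Gamma}.$$
The average of $\operatorname{tr}\Gamma_2$ over the cells is at most $\bar V$. By Cauchy–Schwarz,
$$E_D-E_{D+1}\ge\frac{(E_D-\bar V)_+^2}{KE_D}.$$
As long as $E_D>(1+\eta)\bar V$, the right-hand side is at least $\eta(E_D-\bar V)/(2K)$. Since $E_D$ is nonincreasing, the first claim follows.

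For the converse, cut the identity ranking into consecutive disjoint pairs, and swap each pair according to a bit. Let $K-1$ of the bits be the nonzero parities of a uniform vector $Z\in\{0,1\}^{\log_2K}$. Let the other $2m$ bits be $m$ independent fair coins, each used twice. Conditioning on $Z$ gives $\bar V=m/2$.

The parities are pairwise independent, so each has gain $1/4$. An unread coin has gain $1/2$. The greedy rule therefore reads all the coins first, and every leaf that involves a parity has mass at most $2^{-m}$. With at most $2^{m-1}$ leaves, at least half of the mass lies in cells where $Z$ is still uniform. In these cells, $V'\ge(K-1)/4$. ∎

### A.5. Proof of Corollary 2

Let $\phi$ map each ranking to the atom $\widehat\sigma_{\mathcal C}$ of its cell. Within a cell, a uniformly chosen observation has mean empirical risk $2V'\le2V$. So Theorem 3(ii) gives
$$\mathbb E_{\widehat P_N}\,d(\Sigma,\phi(\Sigma))\le Cn^2K^{-c/n}.$$
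By the triangle inequality,
$$W(P,\widehat P_{\mathcal P})\le\mathbb E_P\,d(\Sigma,\phi(\Sigma))+\binom n2\max_U\big|P(U)-\widehat P_N(U)\big|,$$
where $U$ ranges over the unions of cells. There are $\mathrm e^{O(Kn\log n)}$ ways to choose a comparison tree with at most $K$ leaves, a ranking at each leaf and a set of leaves. Hoeffding's inequality and a union bound over these choices give the first claim.

Take $K=\lceil\sqrt N\rceil$. If $N\ge n^8$, the sampling term is $O(N^{-1/8})$ in expectation. If $N<n^8$, then $N^{-c/n}$ is bounded below by a constant and the bound is trivial.

For the lower bound, draw $2N$ independent uniform rankings, and let $P$ give mass $1/(2N)$ to each. Generate the sample by drawing $N$ indices. Obtain $P'$ by redrawing the atoms whose indices were not drawn; there are at least $N$ of them. The sample has the same joint law with $P'$ as with $P$. Each undrawn atom of $P$ is uniform and independent of $P'$, so Proposition 1 gives $\mathbb E\,W(P,P')\ge\rho(2N)/2$. By the triangle inequality, every estimator has average error at least $\rho(2N)/4$. ∎
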